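# Computable Upper Bounds on the Asymptotic Utility of L-Task Private Semantic Communication Lose a Worst-Case Factor Ω(L)

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes independent samples of a finite source and of correlated private data. Under a mutual information leakage constraint, it releases one message to a user with $L$ tasks, each an arbitrary function of a sample. As the number of samples grows, the optimal utility per sample has a closed form for one task. Solving the tasks separately therefore determines the multi-task optimum within a factor $L$.

We prove that no computable upper bound improves the order of this factor. For every algorithm that upper bounds the optimum on all finite rational sources, there is a constant $c>0$, depending on the algorithm, such that for every $L$ it overestimates the optimum of some $L$-task source by a factor of at least $cL$. This holds with equal priorities, for perfect privacy and for every fixed leakage budget per sample. The alphabets are part of the input and are not bounded. In particular, no algorithm approximates the optimum within a constant factor.

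## I. Introduction

A semantic encoder tries to convey what a receiver needs for its goals. When the source is correlated with private data, the goals compete: a message that is private and useful for one task may be useless for another. The basic question is how much of the single-task utilities one message can deliver at once.

In [2], functional representations are used to design perfectly private messages. The Strong Functional Representation Lemma (SFRL) of [3] solves the single-task problem under perfect privacy up to a logarithmic term. In [4], several tasks are considered, each requesting a subset of independent components, and parallel privatization is shown to be optimal when each private feature is a function of its component. In [5], and in the work of Zamani, Daei, Oechtering and Skoglund [1], this decomposition is extended, up to additive terms, to arbitrarily correlated private features. In [1], a single task may be any function of the source, whereas multiple tasks must select independent components. The related broadcast coordination problem is studied through inner and outer bounds in [6].

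Several computational obstacles are also known. In [7], the one-shot privacy funnel is shown to be NP-hard. In [8], exact solvability of network coding is shown to be undecidable, and in [9] capacity is shown to be uncomputable for channels with memory. The closest works are [10] and [11]. In [10], quantum capacity is shown to be uncomputable by a construction that also uses finite permutation actions and hashing. In [11], the order of the best computable additive error is determined for Gaussian networks.

This paper asks how far the program of [1] can be carried for arbitrary tasks. Uncomputability of the optimum would still leave room for a good approximate theory, such as a single-letter formula accurate within a constant factor or a factor $\log L$. We exclude such a theory. The sum of the single-task optima is within a factor $L$ of the optimal utility per sample, and every computable upper bound loses a factor $\Omega(L)$ on some finite source.

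The proof starts from the undecidability of subgroup tests [12], [13]. We first convert a test into a small entropy gap, using a dictatorship test in the style of [14]. We then let $L$ tasks run this construction on shared data, with seeds drawn from a shared key. Universal hashing [15] removes the utility that is available in both cases. The main step shows that, in the negative case, one sample can serve only a bounded number of tasks, even if every task is served on a different set of samples.

## II. System Model and Problem Formulation

**Multi-task scenario:** An *instance* $P$ consists of a rational distribution $P_{SX}$ on finite alphabets, tasks $Y_j=h_j(X)$ for $j\in[L]=\{1,\dots,L\}$, and rational priorities $\lambda_j\ge0$. The encoder observes $n$ independent samples of $(S,X)$ and discloses a finite random variable (RV) $U$. For a leakage budget $\epsilon\ge0$, the optimal utility per sample is

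$$
\bar h_\epsilon(P)=\sup_{n\ge1}\ \sup_{P_{U|S^nX^n}:\ I(S^n;U)\le n\epsilon}\ \frac1n\sum_{j=1}^L\lambda_jI(Y_j^n;U).\tag{1}
$$

By superadditivity, the supremum over $n$ is also the limit. The single-task scenario is the case $L=1$.

**Remark 1.** In [1], the disclosed data is written as a semantic plus noise. The noise may depend on the semantic, so this form imposes no restriction and we work with $U$ directly.

**Notation:** Logarithms are to base 2. For an RV $A$ with alphabet $\mathcal A$, define the *deficiency*

$$\mathsf d(A|V)=\log|\mathcal A|-H(A|V).$$

It is nonnegative and obeys the chain rule. Further conditioning on $V'$ increases it by an amount between $0$ and $H(V')$. For a vector $A=(A_t)$ and a set $T$ of indices,

$$
\mathsf d(A_T|V)\le\sum_{t\in T}\mathsf d(A_t|V,A_{<t}).\tag{2}
$$

Hence $\sum_j\mathsf d(A_{T_j}|V)\le\vartheta\,\mathsf d(A|V)$ whenever each index lies in at most $\vartheta$ of the sets $T_j$. This is a form of Shearer's lemma [17].

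## III. Main Results

**Single-task scenario:** We first record what follows from the known single-task methods [1], [3].

**Theorem 1.** Let $u_j=\min\{H(Y_j),\,H(Y_j|S)+\epsilon\}$. Then

$$\max_j\lambda_ju_j\ \le\ \bar h_\epsilon(P)\ \le\ \sum_j\lambda_ju_j .$$

In particular, the upper bound is at most $L\,\bar h_\epsilon(P)$.

**Proof:** The upper bound follows from $I(Y_j^n;U)\le I(S^n;U)+H(Y_j^n|S^n)$ and $I(Y_j^n;U)\le H(Y_j^n)$.

For the lower bound, put $I=I(S;Y_j)$. The SFRL gives a finite $U$ independent of $S^n$ with $H(Y_j^n|U)\le nI+\log(nI+1)+4$. Its utility per sample tends to $H(Y_j|S)$. Disclose $Y_j$ directly on a fraction $\min\{1,\epsilon/I\}$ of the samples (all of them if $I=0$), and use the SFRL on the rest. ∎

**Example 1.** Let $\epsilon=0$ and $\lambda_j=1$. Let $S=(S_1,\dots,S_L)$ and $Q$ consist of independent fair bits, and let $Y_j=Q\oplus S_j$. Every $u_j$ equals one. The tasks are independent, so for $U$ independent of $S^n$,

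$$\sum_jI(Y_j^n;U)\le I(Y_1^n,\dots,Y_L^n;U)\le H(Q^n)=n.$$

Thus $\bar h_0=1$. If instead every task equals $Q$, the numbers $u_j$ are unchanged and $\bar h_0=L$.

**Multi-task scenario:** The two cases of Example 1 are easy to tell apart. Our main result shows that a gap of the same order remains for every algorithm.

**Theorem 2.** Fix $\epsilon\ge0$. Let $\mathsf A$ be an algorithm that, on every instance with all priorities equal to one, returns a rational number $\mathsf A(P)\ge\bar h_0(P)$. There is $c=c(\mathsf A,\epsilon)>0$ such that, for every $L\ge1$, some such instance with $L$ tasks satisfies

$$\mathsf A(P)\ \ge\ cL\,\big(\bar h_\epsilon(P)+1\big).$$

Since $\bar h_\epsilon\ge\bar h_0$, the theorem applies to every computable upper bound on $\bar h_\epsilon$.

**Corollary 1.** Fix $\epsilon\ge0$ and a computable rational function $f(L)\ge1$ of the integer $L$ with $\liminf f(L)/L=0$. No algorithm returns, on all instances with unit priorities, a rational $a$ with $a\le\bar h_\epsilon(P)\le f(L)a$. Nor does any algorithm always return a feasible rational mechanism, of any block length, whose utility per sample $a$ satisfies this inequality.

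**Proof:** In either case we can compute a rational $a'\in[a,a+1]$. Then $f(L)a'$ lies between $\bar h_\epsilon(P)$ and $f(L)(\bar h_\epsilon(P)+1)$, contradicting Theorem 2. ∎

### Tests and cells

A *test* $\mathcal T$ consists of a finite set of letters, a nonempty finite set $\mathcal C$ of nonempty words, and a predicate $D:\{0,1\}^{\mathcal C}\to\{0,1\}$. An *action* assigns to each letter a permutation of a finite set $\Omega$. A point $t\in\Omega$ is *accepted* if

$$D\big((\mathbf 1[wt=t])_{w\in\mathcal C}\big)=1.$$

Let $\operatorname{val}(\mathcal T)$ be the supremum, over all actions, of the fraction of accepted points.

**Fact** (Bowen, Chapman, Lubotzky and Vidick [12, Theorem 7.3], together with [13, Theorem 1.1]). From a Turing machine one can compute a test $\mathcal T$ such that $\operatorname{val}(\mathcal T)=1$ if and only if the machine halts.

In [12], a test is a distribution over finitely many predicates, and words may contain inverses. To obtain our form, take the conjunction of the predicates of positive weight. Replace each inverse $s^{-1}$ by a new letter $\bar s$, and also require $s\bar st=t$. Neither change affects whether the value is one.

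We further replace each letter $s$ by a product $s's''$ of two new letters. This preserves the value. An action on $\Omega$ lifts to $\Omega\times\{0,1\}$ by $s'(t,i)=(st,1-i)$ and $s''(t,i)=(t,1-i)$. We may therefore assume throughout that the value is approached by actions in which no letter has a fixed point.

The next lemma converts a test into an entropy gap.

**Lemma 1.** From $\mathcal T$ one can compute an integer $m\ge1$, a rational $\alpha\in[m,5m/4]$, and a finite subset $\mathcal V$ of the free group on the letters, with $\mathrm{id}\in\mathcal V$ and $|\mathcal V|\ge2$. For each integer $\kappa\ge16$ one can also compute a *cell*, which has the following parts:

- *data* $Z$ of $4m\kappa$ bits, a specified half of which is denoted by $Z^\circ$;
- a *seed* $W\in\mathcal W$ and a *response* $F$, which are binary strings of total length $\rho=O_{\mathcal T}(\sqrt\kappa)$;
- a *reading* $R$, which is a function of $(Z,W,F)$ and includes $(W,F)$;
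- a rational *check vector* $\mathbf c(W,F)$, and a map $\mathsf F$ from $\mathcal W^{\mathcal V}$ to responses.

These have three properties.

(i) For fixed $(W,F)$ and uniform $Z$, each value of $R$ has probability at most $2^{-3m\kappa/2}$.

(ii) Let the letters act on $\Omega$ without fixed points. Take independent uniform seeds $W_t$, and put $F_t=\mathsf F((W_{ut})_{u\in\mathcal V})$. Then $\mathbb E\,\mathbf c(W_t,F_t)=0$ at every accepted $t$. Moreover, there is a distribution of $Z_\Omega$, independent of the seeds, for which each $Z_t$ is uniform, $Z^\circ_\Omega$ is uniform, and

$$H(R_\Omega)\le(\alpha\kappa+\rho)|\Omega|.$$

(iii) If $\operatorname{val}(\mathcal T)<1$, the following holds for all sufficiently small $\gamma>0$ and all $\kappa\ge1/\gamma$. Let $n$ cells and a finite RV $V$ have any joint distribution with $\|\frac1n\sum_t\mathbb E\,\mathbf c(W_t,F_t)\|_\infty\le\gamma$. Then

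$$
H(R^n|V)\ge(\alpha+\gamma)\kappa\left(n-\frac{\mathsf d(W^n|V,Z^n)}{\gamma}-\frac{\mathsf d((Z^\circ)^n|V)}{\gamma\kappa}\right).\tag{3}
$$

**Proof:** See Appendices A–C.

### The source

Fix $\mathcal T$, $L$, and $\gamma\in\{1/2,1/3,\dots\}$. Let $\kappa\ge16$ be the least integer with $\rho\le\gamma\kappa/8$, so that $\gamma\kappa\ge8$. Let $1/\eta$ be the number of partitions of $\mathcal V$, and set

$$\Lambda=64m^2/\gamma^2,\qquad k=\kappa\,3^{\Lambda}.$$

None of these numbers depends on $L$. Set also

$$
b=\Big\lceil\max\Big\{L^2,\ \frac3\eta,\ \frac{24m\max\|\mathbf c\|_2^2}{\gamma^3}\Big\}\Big\rceil,\qquad B=\big\lfloor(\alpha+\gamma/2)\kappa b\big\rfloor\le\tfrac32m\kappa b .
$$

Identify $\mathcal W^b$ with a finite field, and choose distinct elements $z_1,\dots,z_L$ of it. One sample $X$ has three independent parts:

1. Uniform data $Z$ for $b$ cells.
2. A uniform partition $\Pi$ of $\mathcal V$, with an independent uniform polynomial of degree less than $k$ for each class. The *key* $K_u$ is the polynomial of the class containing $u$. Write $K=K_{\mathrm{id}}$.
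3. Independent uniform binary matrices $G_1,\dots,G_L$, each with $B$ rows and with one column for each bit of a list of $b$ readings.

The private data is

$$S=(Z^\circ,K,G_1,\dots,G_L),$$

which is uniformly distributed.

For task $j$, the evaluation $K_u(z_j)$ supplies one element of $\mathcal W$ for each cell. A cell's seed is the element supplied by $u=\mathrm{id}$, and its response is $\mathsf F$ applied to the elements supplied by all $u\in\mathcal V$. Thus the list of seeds is $W_j=K(z_j)$. Let $R_j$ be the list of readings, written as a binary vector of fixed length.

Call the sample *valid for $j$* if the average of its $b$ check vectors has maximum norm at most $\gamma$. Define

$$
Y_j=\begin{cases}(G_j,\;G_jR_j)&\text{if the sample is valid for }j,\\ (G_j,\;0)&\text{otherwise.}\end{cases}
$$

With unit priorities, this gives a computable instance $P_{\mathcal T,\gamma,L}$.

**Theorem 3.**

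(a) If $\operatorname{val}(\mathcal T)=1$, then $\bar h_0(P_{\mathcal T,\gamma,L})\ge\eta bL$ for all $\gamma$ and $L$.

(b) If $\operatorname{val}(\mathcal T)<1$, then for every sufficiently small $\gamma$ and every $\epsilon\ge0$ there is $C=C(\mathcal T,\gamma,\epsilon)$ such that $\bar h_\epsilon(P_{\mathcal T,\gamma,L})\le Cb$ for all $L$.

**Proof of (a):** Write $P$ for the law of $X$. Choose an action on $\Omega$ in which no letter has a fixed point and at most a fraction $\gamma/(24m)$ of the points is rejected.

We build a dependent block of samples indexed by $\Omega$. Its data are $b$ independent copies of the distribution in Lemma 1(ii). Each point $t$ receives an independent uniform key $K(t)$ and independent uniform matrices. Sample $t$ has keys $K_u=K(ut)$, and its partition $\Pi_t$ joins $u$ and $u'$ exactly when $ut=u't$.

The private parts of this block are independent and uniform, and sample $t$ has law $P(\cdot\,|\Pi=\Pi_t)$. Let $P'$ be the average of these laws. Then $P=\eta P'+(1-\eta)P''$ for a distribution $P''$ with uniform $S$-marginal. At an accepted point, the $b$ check vectors are independent with mean zero. Chebyshev's inequality therefore gives, for each $j$,

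$$P'(\text{invalid for }j)\le\gamma/(12m).\tag{4}$$

Take $\lfloor\eta n/|\Omega|\rfloor$ independent blocks, and add independent samples of $P''$ to reach length $n$. Reorder the samples by an independent uniform permutation $U$, and call the result $\tilde X^n$. It is exchangeable, its type converges to $P$ in probability, and its private part $S^n$ is uniform and independent of $U$.

We now correct its distribution. Draw $\hat X^n$ from $P^n(\cdot\,|S^n)$. Among the sequences with private part $S^n$ and the type of $\hat X^n$, choose $X^n$ uniformly from those nearest to $\tilde X^n$ in Hamming distance. Then $X^n$ is exchangeable, and its type is distributed as under $P^n$. Hence $X^n\sim P^n$.

The conditional law of $U$ given $X^n$ is thus a perfectly private mechanism. Both types converge to $P$, so $X^n$ and $\tilde X^n$ differ in $o(n)$ places on average. Replacing one by the other changes conditional entropies by $o(n)$.

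By Lemma 1(ii),

$$
\tfrac1nH(Y_j^n|U)\le H(G_j)+\eta b(\alpha\kappa+\rho)+(1-\eta)\big(1+BP''(\text{valid})\big)+o(1).
$$

Given the keys, Lemma 1(i) shows that $G_jR_j$ has collision probability at most $2\cdot2^{-B}$ on average over $G_j$. Thus $H(Y_j)\ge H(G_j)+BP(\text{valid})-1$. Subtracting and using (4), the limiting utility of task $j$ is at least

$$
\eta\big(BP'(\text{valid})-b(\alpha\kappa+\rho)\big)-2\ \ge\ \eta\gamma\kappa b/4-3\ \ge\ \eta b .\qquad∎
$$

**Proof of (b):** Take $\gamma$ as in Lemma 1(iii), and let $I(S^n;U)\le n\epsilon$. Below, $C$ denotes constants depending only on $\mathcal T,\gamma,\epsilon$. Variables without a sample index refer to all $n$ samples.

*Step 1: each task selects a set of samples.* Let $\mathcal N_j$ be the set of samples valid for $j$, which is a function of $R_j$. Put $\delta_j=\mathsf d(G_j|U,R_j)$. The readings of all tasks are functions of the data and the keys, whose total entropy is at most $Cbn$. By (2),

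$$\sum_j\delta_j\le n\epsilon+Cbn .\tag{5}$$

Fix $j$ and omit it from the notation. Let $\mu$ be the law of $R$ given $(U,\mathcal N)$, and put

$$\varphi(R,G)=\mu\{\tilde R:\ G_t\tilde R_t=G_tR_t\text{ for all }t\in\mathcal N\}.$$

After $Y$ is observed, the posterior of $R$ is supported on a set of $\mu$-mass $\varphi$. Hence $I(R;Y|U,\mathcal N)\ge\mathbb E[-\log\varphi]$.

For fixed $R$ and uniform $G$, the mean of $\varphi$ is at most

$$\sum_{T\subseteq\mathcal N}2^{-B|\mathcal N\setminus T|}\,\mu\{\tilde R:\tilde R_T=R_T\}.$$

Let $T$ index the largest of these at most $2^n$ terms. It is a function of $(U,R)$. Apply the inequality $\mathbb E_Q\log\varphi\le D_{\rm KL}(Q\|Q_0)+\log\mathbb E_{Q_0}\varphi$, with $Q$ the law of $G$ given $(U,R)$ and $Q_0$ uniform. Since cross-entropy is at least entropy, we obtain

$$I(R;Y|U,\mathcal N)\ge H(R_T|U,\mathcal N,T)+B\,\mathbb E|\mathcal N\setminus T|-n-\delta .$$

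We also have $H(Y|U,R)=H(G)-\delta$ and $H(Y)\le H(G)+n+B\,\mathbb E|\mathcal N|$. Restore the index $j$, and let $V=(U,(\mathcal N_j,T_j)_{j\in[L]})$. These three relations give

$$
I(Y_j;U)\le B\,\mathbb E|T_j|-H(R_{j,T_j}|V)+2n+2\delta_j .\tag{6}
$$

*Step 2: layers of comparable load.* Fix a value of $V$. In Steps 2 and 3, all entropies refer to this conditional law, so the sets $T_j$ are fixed. Put $\Delta=\mathsf d(Z^\circ,K)$. Its average over $V$ is at most $(\epsilon+2L)n$.

Let $d_t=|\{j:t\in T_j\}|$ be the *load* of sample $t$, and let $\Theta=\sum_td_t=\sum_j|T_j|$. For a shift $u\in[0,1]$ and integers $i\ge0$, define

$$\vartheta_i=ke^{\Lambda(i+u)},\qquad A_i=\{t:d_t\ge\vartheta_i\},\qquad T_{ji}=T_j\cap(A_i\setminus A_{i+1}).$$

For uniform $u$, the mean of $\sum_i\vartheta_i\mathbf 1[\vartheta_i\le d_t]$ is

$$\int_0^\infty ke^{\Lambda v}\,\mathbf 1[ke^{\Lambda v}\le d_t]\,dv\le d_t/\Lambda .$$

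We can therefore fix $u$ so that

$$\sum_i\vartheta_i|A_i|\le\Theta/\Lambda .\tag{7}$$

Each sample of $A_i\setminus A_{i+1}$ belongs to at most $\min\{\vartheta_{i+1},L\}$ of the sets $T_{ji}$, and each sample has $4m\kappa b$ data bits. By (2) and (7),

$$
\begin{aligned}
\sum_{i,j}\mathsf d(Z^\circ_{T_{ji}}|Z_{A_{i+1}})
&\le\sum_i\min\{\vartheta_{i+1},L\}\Big(\mathsf d(Z^\circ_{A_i\setminus A_{i+1}})+4m\kappa b|A_{i+1}|\Big)\\
&\le L\Delta+4m\kappa b\,\Theta/\Lambda .
\end{aligned}\tag{8}
$$

We next bound the deficiencies of the seeds. Any $k$ evaluations of the private key $K_t$ of sample $t$ are in bijection with that key. For $t\in A_0$ we have $d_t\ge k$. Averaging (2) over the $k$-subsets of the tasks using $t$ gives, under any conditioning,

$$\sum_{j:\,t\in T_j}\mathsf d(W_{j,t}|\cdot)\le\frac{d_t}k\,\mathsf d(K_t|\cdot).$$

Apply this given $Z_{A_i}$ and the private keys of the earlier samples in $A_i\setminus A_{i+1}$. These keys determine the earlier seeds, so the chain rule yields

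$$
\begin{aligned}
\sum_{i,j}\mathsf d(W_{j,T_{ji}}|Z_{A_i})
&\le\sum_i\frac{\min\{\vartheta_{i+1},L\}}k\Big(\mathsf d(K_{A_i\setminus A_{i+1}})+4m\kappa b|A_i|\Big)\\
&\le L\Delta+4mb\,\Theta/\Lambda .
\end{aligned}\tag{9}
$$

The last line uses (7), $\vartheta_{i+1}=e^\Lambda\vartheta_i$, and $k\ge\kappa e^\Lambda$.

*Step 3: adding the layers.* Every sample in $T_{ji}$ is valid for $j$. Hence (3) applies to its $b|T_{ji}|$ cells, with side variable $Z_{A_{i+1}}$. Note that $\sum_{i,j}|T_{ji}|\ge\Theta-ke^\Lambda n$ and $(\alpha+\gamma)\,8m/(\gamma\Lambda)\le\gamma/4$. Summing (3) and using (8) and (9), we get

$$
\sum_{i,j}H(R_{j,T_{ji}}|Z_{A_{i+1}})\ge(\alpha+3\gamma/4)\kappa b\,\Theta-C(bn+L\Delta).\tag{10}
$$

Let $Q_j$ and $Q_{ji}$ collect the seeds and responses of task $j$ on $T_j$ and $T_{ji}$, respectively. The readings in layers above $i$ are functions of $(Q_j,Z_{A_{i+1}})$. Therefore

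$$H(R_{j,T_j})\ge\sum_iH(R_{j,T_{ji}}|Q_j,Z_{A_{i+1}}).$$

Since $R_{j,T_{ji}}$ is a function of $(Z_{A_i},Q_{ji})$,

$$I(R_{j,T_{ji}};Q_j|Z_{A_{i+1}})\le I(Z_{A_i};Q_j|Z_{A_{i+1}})+H(Q_{ji}).$$

When we sum over $i$, the first terms on the right add up to at most $H(Q_j)$ by the chain rule. The total is thus at most $2\rho b|T_j|\le\gamma\kappa b|T_j|/4$. Together with (10), this proves

$$\sum_jH(R_{j,T_j})\ge B\Theta-C(bn+L\Delta).$$

Average over $V$ and substitute in (6). By (5) and $b\ge L^2$, we conclude that $\sum_jI(Y_j;U)\le Cbn$. ∎

**Proof of Theorem 2:** Suppose the theorem fails for $\mathsf A$. Then for every $c>0$ there is an $L$ such that $\mathsf A(P)<cL(\bar h_\epsilon(P)+1)$ for all $L$-task instances with unit priorities.

Given a Turing machine, compute its test $\mathcal T$. Enumerate all pairs $(\gamma,L)$, and stop if

$$\mathsf A(P_{\mathcal T,\gamma,L})<\eta bL .$$

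If the machine halts, Theorem 3(a) shows that this search never stops. If the machine does not halt, take $\gamma$ and $C$ from Theorem 3(b), and take the $L$ corresponding to $c=\eta/(C+1)$. The stopping condition holds for this pair. The non-halting machines would therefore be recursively enumerable, a contradiction. ∎

### Comparison

The sum of the single-task optima is within a factor $L$ of (1). By Theorem 2, every upper bound that can be evaluated by an algorithm has worst-case ratio at least of this order. This includes single-letter and finite-letter expressions with computably bounded auxiliary alphabets, whenever they can be evaluated to a prescribed accuracy. On the design side, Corollary 1 shows that no algorithm with a computable guarantee improves on the order achieved by serving only the best single task.

**Remark 2.** The constant in Theorem 2 depends on the algorithm, so the theorem gives no nontrivial factor for a prescribed number of tasks. It concerns the per-sample limit (1), with unbounded finite alphabets. It is consistent with the decompositions in [1], [4], [5], in which the tasks select independent components.

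## Appendix A

This appendix constructs a family of "lines" with few directions. Let $\kappa\ge16$ and $q=2^\kappa$. A *point* is $p=(x,y)\in[q]^2$. A *direction* is $\ell=(a,\beta)$, where $a$ has $\lceil\sqrt\kappa\rceil$ bits and $\beta$ is one bit. Given maps $\psi_\ell:[q]^2\to[q]$, the *line* $(\ell,v)$ contains the points with $\psi_\ell(p)=v$.

**Lemma 2.** One can compute maps $\psi_\ell$ with the following properties.

1. Every line has at most $6q$ points.
2. Two lines of different directions share at most $10\kappa$ points.
3. For every set $\mathcal L$ of at most $q$ lines, at most $|\mathcal L|$ points lie on $10\kappa$ or more lines of $\mathcal L$.

**Proof:** Choose all values $\psi_\ell(p)$ independently and uniformly. There are at most $q^2$ lines. By the Chernoff bound, a sum of independent indicators with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$. The first two properties thus fail with probability at most $q^22^{-6q}$ and $q^4q^{-10}$.

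If the third property fails, then for some $1\le i\le q$ there are $i$ lines and $i$ points with at least $10\kappa i$ incidences. For a fixed choice, the number of incidences is a sum of independent indicators, one for each point and direction, with mean $i^2/q\le i$. The failure probability is therefore at most $\sum_{i\ge1}q^{4i}q^{-10i}$.

The three probabilities sum to less than one, and suitable maps can be found by exhaustive search. ∎

**Lemma 3.** Let $p_e=(x_e,y_e)$ and $\ell_e$, for $e\in[N]$, be jointly distributed with a finite RV $V$. Put $v_e=\psi_{\ell_e}(p_e)$. For sufficiently large $\kappa$,

$$H(v|V)\ge H(x|V)-O(\sqrt\kappa)\,\big(N+\mathsf d(\ell|V,p)\big),$$

with an absolute implied constant.

**Proof:** First let $N=1$, with no conditioning. For $0\le i\le\kappa$, let $\mathcal L_i$ contain the lines that $(\ell,v)$ takes with probability at least $2^{-i}$. Let $\mathcal P_i$ contain the points on at least $10\kappa$ of these lines. By Lemma 2, $|\mathcal P_i|\le2^i$.

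Put $\iota=\lceil-\log\Pr(\ell,v)\rceil$, and let $\mathcal B$ be the event that $\iota\le\kappa$ and $p\notin\mathcal P_\iota$. On $\mathcal B$, the direction belongs to a list of at most $10\kappa(\kappa+1)$ directions determined by $p$. Splitting $H(\ell|p)$ according to $\mathcal B$ gives, for large $\kappa$,

$$\Pr(\mathcal B)\le2\big(1+\mathsf d(\ell|p)\big)/\sqrt\kappa .$$

Given $\mathbf 1_{\mathcal B}$ and $\min\{\iota,\kappa+1\}$, the coordinate $x$ has at most $2^{\min\{\iota,\kappa\}}$ possible values off $\mathcal B$, and at most $2^\kappa$ on $\mathcal B$. Since $\mathbb E\iota\le H(\ell,v)+1$,

$$H(x)\le H(\ell,v)+O(\sqrt\kappa)\big(1+\mathsf d(\ell|p)\big).$$

For general $N$, apply this conditionally on $V_e=(V,\ell_{<e},v_{<e},x_{>e})$. The differences $H(\ell_e,v_e|V_e)-H(x_e|V_e)$ telescope to $H(\ell,v|V)-H(x|V)$. Furthermore,

$$\sum_e\mathsf d(\ell_e|V_e,p_e)\le\sum_e\mathsf d(\ell_e|V,p,\ell_{<e})=\mathsf d(\ell|V,p).$$

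The claim follows because $H(\ell)=O(N\sqrt\kappa)$. ∎

## Appendix B

We define the cell and prove Lemma 1(i) and (ii).

**Ports and flags:** For each word $w=s_{|w|}\cdots s_1\in\mathcal C$ and each $i\le|w|$, create a *relay port* $(w,i)$ and a *guard port* $(w,i)^*$. Both carry the letter $s_i$. Number all ports $g=1,\dots,m$, and let $r\ge4(3m+2)$ be a power of two.

The *coins* $\omega$ of a cell consist of a die $\theta_g\in[r]$ for each port, and bits $\xi_w$, $\zeta_{w,i}$ and $\zeta_s$, indexed by the words, relay ports and letters. Port $g$ has an input flag $\phi'_g\in\{0,1\}$ and two payload bits:

- The guard $(w,i)^*$ has payloads $\zeta_{w,i}$ and $\zeta_{s_i}$.
- The relay $(w,i)$ has first payload $\zeta_{w,i}$. Its second payload is $\phi'_{(w,i+1)}$ if $i<|w|$, and $\xi_w$ if $i=|w|$.

The output flag of port $g$ is

$$
\phi_g=\begin{cases}1&\theta_g\le3g,\\ \text{first payload}&\theta_g=3g+1,\\ \text{second payload}&\theta_g=3g+2,\\ 0&\text{otherwise.}\end{cases}\tag{11}
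$$

Two distinct ports are *linked* if they are a relay and its guard, or two guards with the same letter. Links connect all ports carrying a given letter.

Given permutations $\sigma_g$ of a set of cells and independent uniform coins, the *ideal flags* are defined by (11) and

$$\phi'_g(t)=\phi_g(\sigma_gt).$$

These equations have a unique solution, found by working backward along each word. Let $\tilde D$ be the multilinear extension of $D$, and put

$$\chi_w=2r^{|w|}(2\xi_w-1)\,\phi'_{(w,1)} .$$

**Lemma 4.** There are computable rationals $\mu_g\le1/4$, independent of the permutations, such that at every cell $t$ the ideal flags satisfy

$$
\begin{aligned}
&\mathbb E\phi_g=\mathbb E\phi'_g=\mu_g,\\
&\mathbb E\,\phi'_g\phi'_{g'}=\mu_g\mu_{g'}+\mathbf 1[\sigma_gt=\sigma_{g'}t]/(4r^2)\quad\text{for linked }g,g',\\
&\mathbb E\,\tilde D(\chi)=D\big((\mathbf 1[\sigma_{(w,|w|)}\cdots\sigma_{(w,1)}t=t])_{w\in\mathcal C}\big).
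\end{aligned}
$$

**Proof:** A port's payloads are independent of its die, so (11) determines the means recursively.

The flags of two linked ports depend on disjoint coins, except for one family $\zeta(\cdot)$ of fair bits. Given this family, the flags are independent, and

$$\mathbb E[\phi'_g(t)|\zeta]=\mu_g+\big(\zeta(\sigma_gt)-\tfrac12\big)/r,$$

and likewise for $g'$. This gives the second identity.

With probability $r^{-|w|}$, every relay along the path from $t$ selects its second payload. In that case $\phi'_{(w,1)}(t)$ is the bit $\xi_w$ at the end of the path. Otherwise it does not depend on any $\xi_w$. Hence $\mathbb E\chi_w$ is the indicator that the path returns to $t$. The variables $\chi_w$ for different words depend on disjoint coins, and multilinearity gives the third identity. ∎

**The cell:** Each port has two points $p_g=(x_g,y_g)$ and $p'_g=(x'_g,y'_g)$. It also has two directions $\ell_g=(a_g,\beta_g)$ and $\ell'_g=(a'_g,\beta'_g)$. Define

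$$
Z=(p_g,p'_g)_g,\quad Z^\circ=(x_g,y'_g)_g,\quad W=\big(\omega,(a_g,\beta'_g)_g\big),\quad F=(\beta_g,a'_g,\phi'_g)_g .
$$

The reading $R$ consists of:

- the seed and the response;
- all values $\psi_{\ell_g}(p_g)$ and $\psi_{\ell'_g}(p'_g)$;
- the points $p_g$ with $\phi_g=1$, and the points $p'_g$ with $\phi'_g=1$.

The check vector has the entries

$$
\phi_g-\mu_g,\qquad\phi'_g-\mu_g,\qquad\phi'_g\phi'_{g'}-\mu_g\mu_{g'}-\frac1{4r^2}\ \ (g,g'\text{ linked}),\qquad\tilde D(\chi)-1 .
$$

These entries do not depend on $\kappa$. Put $\alpha=m+\sum_g\mu_g$.

**Proof of Lemma 1(i):** By Lemma 2, each reading has probability at most $(6/q)^{2m}\le2^{-3m\kappa/2}$. ∎

**Proof of Lemma 1(ii):** Let $\sigma_g$ be the permutation of the letter of $g$. Use the ideal flags, and choose $a'_g$ and $\beta_g$ so that $\ell'_g(t)=\ell_g(\sigma_gt)$ for all $t$. The response at $t$ is then a function of the seeds at $ut$, where $u$ ranges over the ball $\mathcal V$ of radius $\max_{w\in\mathcal C}|w|$ in the free group. This function does not depend on the action, and we call it $\mathsf F$. By Lemma 4, the checks have mean zero at accepted points.

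Take the points $p_g(t)$ independent and uniform, and put $p'_g(t)=p_g(\sigma_gt)$. Each $Z_t$ is uniform because $\sigma_gt\ne t$. The list $Z^\circ_\Omega$ contains each coordinate of each $p_g(t)$ exactly once, so it is uniform.

The readings are determined by the seeds, the $m|\Omega|$ values $\psi_{\ell_g}(p_g)$, and one point on a known line for each output flag equal to one. Such a point costs at most $\kappa+3$ bits. A response has at least $3m$ bits, so the total entropy is at most $(\alpha\kappa+\rho)|\Omega|$. ∎

## Appendix C

We prove Lemma 1(iii). Suppose it fails. Then there is a sequence of counterexamples with $\gamma\to0$ and $\kappa\to\infty$. Along this sequence, $o(n)$ denotes a quantity whose ratio to $n$ tends to zero. Implied constants may depend on $\mathcal T$. We omit the superscript $n$.

In a counterexample, the right side of (3) is positive. Hence

$$
\mathsf d(W|V,Z)=o(n),\qquad\mathsf d(Z^\circ|V)=o(n)\kappa,\qquad H(R|V)\le(\alpha n+o(n))\kappa .\tag{12}
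$$

We will construct actions whose accepted fraction tends to one.

*Step 1: independent seeds.* Put $\Gamma=(V,Z)$. By Marton's inequality [16], a law within $\gamma n$ bits of divergence from an $n$-fold product law can be coupled to that product law with expected Hamming distance at most $n\sqrt\gamma$. Apply this given $\Gamma$, use Jensen's inequality, and replace $W$ by the coupled seeds while keeping $F$.

Only $o(n)$ readings and check vectors change on average, so $H(R|V)$ changes by at most $n+o(n)\kappa$. We may thus assume that $W$ is uniform and independent of $\Gamma$. The relations (12) still hold, and the mean check vector is $o(1)$.

*Step 2: the points $p$ have nearly full entropy.* Let $\mathcal E=[n]\times[m]$ be the set of all ports of all cells, and let $N=mn$. Write $\mathsf H(\cdot|\cdot)=H(\cdot|\cdot,V)/\kappa$. Let $\Phi,\Phi'\subseteq\mathcal E$ be the sets where the output and input flags equal one. The checks give

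$$\mathbb E|\Phi|=\alpha n-N+o(n),\qquad\mathbb E|\Phi'|=\mathbb E|\Phi|+o(n).\tag{13}$$

Put $v_e=\psi_{\ell_e}(p_e)$ and $J=(\omega,\phi')$. The RV $J$ has $O(n)$ bits and determines $\Phi$ and $\Phi'$. Since $a$ is uniform given $\Gamma$, we have $\mathsf d(\ell|\Gamma,J)=O(n)$. By Lemma 3, every function $\Xi$ of $(Z,J)$ satisfies

$$\mathsf H(v,\Xi|J)\ge\mathsf H(x,\Xi|J)-o(n).\tag{14}$$

Let $\delta=2N-\mathsf H(p)\ge0$. The set $A=\{e:\theta_e\le r/4\}$ contains $\Phi$, is independent of $\Gamma$, and includes each port with probability $1/4$. By (2), the expected deficiency of $y_A$ given $(V,x,A)$ is at most $\delta\kappa/4$. Conditioning on $J$ adds $O(n)$ bits, and passing from $A$ to $\Phi$ cannot increase the deficiency. Since $\mathsf H(x)=N-o(n)$, (14) gives

$$\mathsf H(v,p_\Phi|J)\ge N+\mathbb E|\Phi|-\delta/4-o(n).\tag{15}$$

Next, couple $R$ with a second reading $\bar R$ that has the same joint law with $\Gamma$ and whose seeds have all bits $\beta'_e$ reversed. This is possible because $W$ is uniform given $\Gamma$. The two readings place each $p'_e$ on two lines of different directions. By Lemma 2,

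$$\mathsf H(p'|p)\le2\,\mathsf H(R|p)+o(n).$$

On the other hand, $\mathsf H(p'|p)\ge\mathsf H(Z^\circ)-\mathsf H(p)\ge\delta-o(n)$.

The pair $(v,p_\Phi)$ is determined by $R$, and also by $(p,W,F)$. As $\mathsf H(W,F)=o(n)$, it follows from (13) and (15) that

$$\mathsf H(R)\ge\mathsf H(v,p_\Phi|J)+\mathsf H(R|p)-o(n)\ge\alpha n+\delta/4-o(n).$$

Comparing with (12) shows that $\delta=o(n)$. Thus each of $y$ and $y'$ has deficiency $o(n)\kappa$ given $(V,x)$.

Finally, take $\Xi=(y_\Phi,y'_{\Phi'})$ in (14). The left side is at most $\mathsf H(R)$, so (12) and (13) give

$$\mathsf H(y_\Phi,y'_{\Phi'}|x,\Phi,\Phi')\le\mathbb E|\Phi|+o(n).\tag{16}$$

*Step 3: Boolean operations preserve sizes.* For random sets $T,T'\subseteq\mathcal E$ jointly distributed with $\Gamma$, define

$$\operatorname{ex}(T,T')=\mathsf H(y_T,y'_{T'}|x,T,T')-\tfrac12\mathbb E\big(|T|+|T'|\big).$$

Conditioning on boundedly many sets costs $O(n)$ bits, which is $o(n)$ in the units of $\mathsf H$. For each value of the two sets, we may lower bound the entropy using the larger one. By Step 2,

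$$\operatorname{ex}(T,T')\ge\tfrac12\mathbb E\big||T|-|T'|\big|-o(n).\tag{17}$$

For any two such pairs on a common probability space, submodularity of entropy gives

$$
\operatorname{ex}(T_1\cap T_2,T_1'\cap T_2')+\operatorname{ex}(T_1\cup T_2,T_1'\cup T_2')\le\operatorname{ex}(T_1,T_1')+\operatorname{ex}(T_2,T_2')+o(n).
$$

By (17), the property $\operatorname{ex}\le o(n)$ is therefore preserved under intersections. By (13) and (16), it holds for every *copy* of $(\Phi,\Phi')$, meaning every pair with the same joint law with $\Gamma$.

Call a pair *matched* if its joint law with $\Gamma$ can be obtained as follows. Take boundedly many copies, coupled in any way, and apply one Boolean set operation to their first members and the same operation to their second members. The indicator of a Boolean combination is an integer combination of indicators of intersections. Hence (17) implies

$$\mathbb E\big||T|-|T'|\big|=o(n)\quad\text{for every matched pair.}\tag{18}$$

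A Boolean combination of boundedly many matched pairs is again matched, however they are coupled. Indeed, we can sample the underlying copies of each pair conditionally on $\Gamma$ and that pair.

There is a matched pair $(T,T')$ in which $T$ is a uniform subset of $\mathcal E$ independent of $\Gamma$. To construct it, take uniform dice $\theta$ independent of $\Gamma$. For distinct $i,j\in[r]$, relabel their values by a permutation of $[r]$ sending $i$ to $1$ and $j$ to $r$. Sample a copy $(\Phi_{ij},\Phi'_{ij})$ having the relabeled dice. By (11),

$$\bigcap_{j\ne i}\Phi_{ij}=\{e:\theta_e=i\}.$$

The union over even $i$ is the required $T$. From now on, to *attach a partner* to a uniform set independent of $\Gamma$ means to sample from the conditional law of $T'$ given $(\Gamma,T)$.

*Step 4: the input flags are a permutation of the output flags.* We use the noisy three-query argument of [14], writing sets as sign vectors. Let $\tau^1,\tau^2$ be uniform, and let $\nu$ have independent signs of mean $1/2$. Take these three vectors independent of each other and of $\Gamma$, and put $\tau^3=\tau^1\tau^2\nu$. Attach partners to $\tau^1,\tau^2,\tau^3$ independently.

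Define $f_e(\tau)=\mathbb E[\tau'_e|\Gamma,\tau]\in[-1,1]$, with Fourier coefficients $\hat f_e$ depending on $\Gamma$. Apply (18) to the symmetric difference of the first two pairs, and then to that of all three. Expanding in characters gives

$$
\frac1N\sum_e\mathbb E\,\hat f_e(\emptyset)^2=o(1),\qquad\frac1N\sum_e\mathbb E\sum_{Q\subseteq\mathcal E}2^{-|Q|}\hat f_e(Q)^3=\frac12+o(1).
$$

Let $\pi(e)$ maximize $\hat f_e(\{e'\})$ over $e'$. By Parseval's identity, the inner sum is at most

$$\hat f_e(\emptyset)^2+\tfrac12\max\big\{\hat f_e(\{\pi(e)\}),\tfrac12\big\}.$$

Thus $\hat f_e(\{\pi(e)\})$ has average $1-o(1)$. Equivalently, the map $\pi$, which depends only on $\Gamma$, satisfies

$$\mathbb E|T'\triangle\pi^{-1}T|=o(n).\tag{19}$$

Let $O=\mathcal E\setminus\pi(\mathcal E)$. The set $\tilde T=T\triangle O$ is uniform and independent of $\Gamma$, and $\pi^{-1}\tilde T=\pi^{-1}T$. Attach a partner $\tilde T'$. By (19), $\mathbb E|T'\triangle\tilde T'|=o(n)$, and then (18) gives $\mathbb E|O|=o(n)$. After changing $|O|$ values, we may assume that $\pi$ is a permutation.

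Now take a uniform $T$ independent of $(\Gamma,\Phi,\Phi')$, and put $\tilde T=T\triangle\Phi$. Both sets are uniform and independent of $\Gamma$, so we can attach partners. Since $\Phi\triangle T\triangle\tilde T$ is empty, (18) gives $\mathbb E|\Phi'\triangle T'\triangle\tilde T'|=o(n)$. With (19), this yields

$$\mathbb E|\Phi'\triangle\pi^{-1}\Phi|=o(n).\tag{20}$$

*Step 5: the permutation defines an action.* Let $\mathcal E_g$ be the set of ports with number at least $g$. By the first two checks and (20),

$$\mathbb E\Big[\sum_{e\in\mathcal E_g}\phi_e-\sum_{e\in\pi(\mathcal E_g)}\phi_e\Big]=o(n).$$

Given $\Gamma$, a port with number $g$ outputs one with probability between $3g/r$ and $(3g+2)/r$. The left side is therefore at least $\mathbb E|\pi(\mathcal E_g)\setminus\mathcal E_g|/r$. So $\pi$ preserves the numbers of all but $o(n)$ ports on average. After another $o(n)$ changes, we have

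$$\pi(t,g)=(\sigma_gt,g),$$

where the permutations $\sigma_g$ of $[n]$ depend only on $\Gamma$. In particular, they are independent of the coins.

By (20) and backward induction along each word, the actual flags agree with the ideal flags of $(\sigma_g)$ in all but $o(n)$ cells on average. The ideal flags therefore also have mean check vector $o(1)$.

Apply Lemma 4 given $\Gamma$. The link checks show that $\sigma_g$ and $\sigma_{g'}$ disagree at $o(n)$ points on average whenever $g$ and $g'$ carry the same letter. Assign to each letter the permutation of one of its ports. For each $w\in\mathcal C$, the resulting action of $w$ agrees with $\sigma_{(w,|w|)}\cdots\sigma_{(w,1)}$ at all but $o(n)$ points on average. The last check now shows that the expected fraction of accepted points is $1-o(1)$. This contradicts $\operatorname{val}(\mathcal T)<1$. ∎
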